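\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newcommand{\R}{{\mathbb R}}

\title{\LARGE \bf Limit Cycles in Prejudiced Hegselmann-Krause Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a {\em prejudiced Hegselmann-Krause (HK) system}, each agent gives weight $\lambda$ to the mean of its neighbors and weight $1-\lambda$ to a fixed opinion of its own, as in the Friedkin-Johnsen model. We prove that, for every $0<\lambda<1$, a suitably large population of identical agents on the line, started at their prejudices, is attracted to a nontrivial cycle for an open set of initial conditions. The convergence theorem for closed-minded agents, in which every $\lambda$ is $0$ or $1$, thus covers the only weights that guarantee convergence. We also show that the orbit is asymptotically periodic for almost every confidence radius when all the weights $\lambda$ are below~$1$, and that agents who seek a common truth can cycle in the presence of closed-minded ones.
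\end{abstract}

\section{Introduction}

Much of opinion dynamics descends from two update rules. In the Hegselmann-Krause model~\cite{HK02}, an agent adopts the mean of the opinions that lie within a given distance of its own. In the Friedkin-Johnsen model~\cite{FJ}, it listens to a fixed set of agents but remains partly attached to its initial opinion, called its {\em prejudice}. The two rules combine in an obvious way: let the distances choose the neighbors and keep the prejudices. Two special cases of this combination are understood. If all the prejudices are equal, we get the truth-seeking model of~\cite{HK06}, where the agents attracted to the truth converge to it~\cite{Cha11,KR}. If the attachment of every agent is either total or absent, we get the {\em HK} model with {\em closed-minded} agents, whose convergence was established by Chazelle and Wang~\cite{CW}. Both results are surveyed in~\cite{PT}, and unequal prejudices have been studied in the presence of noise~\cite{SGCC}. To our knowledge, it has not been decided whether the combined model converges. This paper shows that it need not, however weak or strong the partial attachment may be, and that what replaces convergence is, generically, periodicity.

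Several variants of the {\em HK} model have recently been found to oscillate. Etesami and Touri~\cite{ET} disproved the convergence conjecture for agents with unequal confidence radii, and Hegarty, Ognissanti and Wedin~\cite{HOW} did the same for unequal radii of influence. The networks in these examples are directed, as they are in the nearest-neighbor games of~\cite{BGM}, which may lack pure equilibria. Proskurnikov and Zabarianska~\cite{PZ} obtained cycles with closed-minded agents for non-Euclidean norms in dimension three and higher. Our main example has none of these features. The opinions are real numbers, the network is undirected, and the agents differ only in where they start.

\subsection{Prejudiced {\em HK} systems}

Each of $n$ agents has a position $x_i(t)\in\R^d$, a prejudice $p_i\in\R^d$, and a {\em susceptibility} $\lambda_i\in[0,1]$. Its neighbors at time $t$ form the set $N_i=\{j: \|x_i(t)-x_j(t)\|_2\le r\}$, which contains $i$. The radius $r>0$ is common to all the agents and equals $1$ unless specified otherwise. The system evolves by
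\begin{equation}\label{rule}
x_i(t+1)=(1-\lambda_i)\,p_i+\frac{\lambda_i}{|N_i|}\sum_{j\in N_i}x_j(t).
\end{equation}
An agent with $\lambda_i=1$ follows the classic {\em HK} rule, and one with $\lambda_i=0$ is closed-minded. Replacing $p_i$ by $x_i(t)$ in~(\ref{rule}) gives the inertial systems of~\cite{CW}. Those have finite kinetic $2$-energy, which rules out cycles. Prejudices behave quite differently.

\begin{theorem}\label{main}
For any $0<\lambda<1$ and $d\ge1$, there exist $n$ and a nonempty open set $\mathcal U\subset(\R^d)^n$ such that the system with $\lambda_1=\dots=\lambda_n=\lambda$ and $x(0)=p\in\mathcal U$ is attracted to a periodic orbit that is not a fixed point. By a suitable choice of $n$ and $\mathcal U$, the period can be made to exceed any given bound.
\end{theorem}

The theorem marks the exact boundary of guaranteed convergence. Since $\mathcal U$ is open, it also applies to random populations.

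\begin{corollary}\label{cor}
{\rm (i)} Given $\Lambda\subseteq[0,1]$ and $d\ge1$, all the prejudiced HK systems in $\R^d$ with susceptibilities in $\Lambda$ converge if and only if $\Lambda\subseteq\{0,1\}$.
{\rm (ii)} Fix $0<\lambda<1$ and $\rho>0$. If $n$ agents of susceptibility $\lambda$ start at prejudices drawn independently and uniformly from $[0,n/\rho]$, then the system converges with probability $e^{-\Omega(n)}$, where the constant depends on $\lambda$ and $\rho$.
\end{corollary}

Our examples have many agents and oscillate with small amplitude, so the constant in~(ii) is tiny. The next result says that nothing more complicated than a cycle occurs with positive probability. Call an orbit {\em regular} if its {\em margin}
$$\inf_{t\ge0}\ \min_{i\ne j}\ \bigl|\,\|x_i(t)-x_j(t)\|_2-r\,\bigr|$$
is positive.

\begin{theorem}\label{periodic}
Assume that $\lambda_i<1$ for all $i$. A regular orbit has an eventually periodic network and converges exponentially fast to a periodic orbit, possibly a fixed point. For any $p$ and $x(0)$, the orbit is regular for almost every radius $r$. If $r=1$ and $x(0)=p$, it is regular for all $p$ in an open set of full measure.
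\end{theorem}

Generic periodicity is a familiar theme, both for influence systems~\cite{Cha15} and for piecewise contractions of the interval~\cite{NPR}. Our proof follows the same strategy of playing contraction against the number of itineraries. We leave open whether Theorem~\ref{periodic} survives the addition of agents with $\lambda_i=1$, and how few agents suffice for Theorem~\ref{main}.

\subsection{Truth seekers among closed-minded agents}

A {\em truth seeker} is an agent with $0<\lambda_i<1$ whose prejudice is a point $T$ shared by all such agents. Populations that mix truth seekers with closed-minded agents serve as models of misinformation~\cite{DH}. One might hope to merge the two convergence theorems quoted above into one that covers them.

In the plane, four agents show that this is impossible. Place closed-minded agents at $(0,0)$ and $(0.66,\pm0.96)$, and give a single truth seeker the susceptibility $1/2$, with $T=(1.36,0)$. At $(0.92,0)$, it is within unit distance of all three, so it moves to $(0.96,0)$. There, it is within unit distance of the origin only, so it returns to $(0.92,0)$. The two outer agents lie behind the seeker but ahead of its local mean, and so they push it out of their own range, somewhat as in the escape mechanism of~\cite{PZ}.

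This cannot happen on the line, where a neighbor at the edge of the confidence interval always draws the mean toward itself. That is the main obstacle to Theorem~\ref{main}, and the construction that overcomes it also works with a single truth.

\begin{theorem}\label{truth}
Let $I$ be any nonempty open subinterval of $(1/2,1)$. There is a system on the line, made of closed-minded agents and truth seekers with susceptibilities in $I$, that is attracted to a periodic orbit other than a fixed point. This persists under any sufficiently small perturbation of the truth and of the initial positions, including those of the closed-minded agents.
\end{theorem}

\section{Asymptotic Periodicity}\label{sec:per}

We prove Theorem~\ref{periodic} first, because it is also what turns our examples into open sets. Fix $0<q<1$ with $\lambda_i\le q$ for all $i$, and measure configurations by $\|x\|=\max_i\|x_i\|_2$. Given an undirected graph $G$ with a self-loop at each node, let $f_G$ be the affine map~(\ref{rule}) with the sets $N_i$ read from $G$. This map is $q$-Lipschitz and does not depend on $r$. It preserves the compact convex set $\Omega$ of configurations whose agents all lie in the convex hull of the points $p_i$ and $x_i(0)$. For a pair $e=\{i,j\}$, the function $d_e(x)=\|x_i-x_j\|_2$ is $2$-Lipschitz.

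\begin{lemma}\label{margin}
An orbit of margin $\sigma>0$ has an eventually periodic network and converges exponentially fast to a periodic orbit. If each $p_i$ and $x_i(0)$ is moved by at most $\tau<\sigma/2$, then the networks are unchanged and each $x_i(t)$ moves by at most $\tau$.
\end{lemma}

\proof
By compactness, $\|x(t+k)-x(t)\|<\sigma/2$ for some $t$ and some $k>0$. These two configurations have the same network, so their successors are closer still. By induction, the network has period $k$ from time $t$ on. The composition of the maps $f_G$ over one period is a contraction, which proves the first claim. For the second, suppose that the two orbits are within $\tau$ of each other at time $t$. They then have the same network and, since~(\ref{rule}) is a convex combination, they are within $\tau$ at time $t+1$.
\proofend

To take limits, we allow a pair at distance exactly $r$ to be counted either way. An {\em $r$-path} is a finite or infinite sequence of steps $(y_t,G_t)$ with $y_0\in\Omega$ and $y_{t+1}=f_{G_t}(y_t)$, such that $d_e(y_t)\le r$ for the pairs $e$ in $G_t$ and $d_e(y_t)\ge r$ for the others. Its {\em word} is the sequence of the graphs $G_t$. A step is a {\em tie} if $d_e(y_t)=r$ for some $e$.

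\begin{lemma}\label{ties}
For all $r$ outside a countable set $E$, the following holds. Given any $\theta>0$, there is an integer $k>0$ such that no $r$-path of length $k$ has more than $\theta k$ ties.
\end{lemma}

\proof
Let $E$ be the set of radii $r$ for which some infinite $r$-path has infinitely many ties. Take such a path, with ties at times $t_1<t_2<\cdots$ involving the pairs $e_1,e_2,\ldots$, and write $F_t=f_{G_{t-1}}\circ\cdots\circ f_{G_0}$. Consider the polynomial equations
$$d_{e_l}(F_{t_l}(y))^2=s^2\qquad(l=1,2,\ldots)$$
in the unknowns $(y,s)$. They are satisfied by $(y_0,r)$. Any solution with $s\ge0$ obeys $|s-r|\le2q^{t_l}\|y-y_0\|$ for all $l$, so $s=r$. By Hilbert's basis theorem, finitely many of the equations have the same solutions as the whole list. Hence $r$ is determined by a finite word together with finitely many times and pairs, and $E$ is countable.

Now suppose that, for every $k$, some $r$-path of length $k$ has more than $\theta k$ ties. Let $h(j)$ be the number of ties among its first $j$ steps, minus $\theta j/2$, and let $j_0$ minimize $h$ over $\{0,\ldots,k\}$. Since $h(j_0)\le0$, $h(k)>\theta k/2$, and $h$ grows by at most $1$ per step, we have $k-j_0>\theta k/2$. Delete the first $j_0$ steps. In the remaining path, every prefix of length $j$ has at least $\theta j/2$ ties. Let $k\to\infty$ along a subsequence on which the starting points converge and, for each $t$, both $G_t$ and the set of tied pairs at step $t$ are eventually constant. The limit is an infinite $r$-path with infinitely many ties, so $r\in E$.
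\proofend

Fix $r\notin E$. Let $P$ be the number of graphs on $n$ nodes, pick $\theta>0$ with $P^\theta\le q^{-1/2}$, and take $k$ from Lemma~\ref{ties}. The $r$-paths of length $k$ issued from a given point form a tree that branches only at ties, and at most $P$ ways each time. They therefore have at most $P^{\theta k}\le q^{-k/2}$ words.

The pairs $(y_0,s)$ for which a given word is that of an $s$-path from $y_0$ form a closed set. So any word of length $k$ that occurs close enough to $(y_0,r)$ also occurs at $(y_0,r)$. By the compactness of $\Omega$, there is an $\varepsilon>0$ with the following property: the paths of length $k$ that start in a given subset of $\Omega$ of diameter at most $\varepsilon$, with any radius in $I=(r-\varepsilon,r+\varepsilon)$, have at most $q^{-k/2}$ words in all. The maps $f_G$ do not increase diameters, so this bound can be iterated. Covering $\Omega$ with finitely many such subsets, we find that the paths of length $mk$ with radius in $I$ have $O(q^{-mk/2})$ words in all, as $m\to\infty$.

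If the radius $s$ lies in $I$ and $t\ge mk$, then $x(t)$ belongs to the image of $\Omega$ under the maps of one of these words. Each image is compact and convex, with diameter $O(q^{mk})$. It follows that all the distances $d_e(x(t))$ lie in a union of closed intervals that is independent of $s$ and $t$ and has total length $O(q^{mk/2})$. If $\liminf_t\min_e|d_e(x(t))-s|=0$, then $s$ belongs to this union for every $m$. Such radii therefore form a null subset of $I$, and countably many intervals $I$ cover the complement of $E$. Finally, only countably many radii produce a tie in the orbit of $x(0)$, since each of them is determined by a finite word and a pair. The orbit is thus regular for almost every radius.

When $x(0)=p$, the system with data $(p,r)$ is a scaled copy of the one with data $(p/r,1)$. So, for radius $1$, almost every point of every ray from the origin gives a regular orbit. The set of such $p$ is open by Lemma~\ref{margin}, and it has full measure by integration in polar coordinates. This proves Theorem~\ref{periodic}.
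\proofend

\section{An Oscillator on the Line}\label{sec:osc}

This section builds the mechanism behind Theorems~\ref{main} and~\ref{truth}. Two heavy {\em blocs} of agents sit a little more than a unit apart. Behind each one stands a {\em wall} of motionless agents, which cancels its tendency to return to a rest position. The blocs then respond to very weak signals, which light agents carry between them along two channels. The first makes each bloc follow the displacement of the other, and the second makes it move the opposite way. Because of the prejudices, the two channels do not divide their effects between the blocs in the same proportion. We tune them so that the right bloc follows the left one while the left one opposes the right one. As in the classical activator-inhibitor oscillators, the result is a rotation.

\subsection{The construction}

Fix $0<\lambda<1$ and put $\kappa=1-\lambda$. Fix also a positive integer $M$ and reals $\delta_1,\delta_2,b$ such that
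\begin{equation}\label{param}
\delta_1>\delta_2>0,\qquad D-1<b<1,\qquad\text{where }D=1+\delta_1+\delta_2 .
\end{equation}
Define
$$B=\frac{\lambda(M+1)(2+\delta_1+\delta_2)}{8M},\qquad K=\frac{\lambda^2(\delta_1-\delta_2)}{8}>0 .$$
Let $1/\eta$ be a large integer. We allow any radius $r\in[1,1+\eta^6]$, and the construction will not depend on it. Asymptotic notation refers to $\eta\to0$ and is uniform in $r$ and in time.

Each agent is assigned a mass of $\eta^6$. Agents with the same parameters and the same initial position move as one, so we describe them by their total mass. The table lists the mobile agents, their {\em home} positions, and the point to which each one moves when the mean of its neighbors is $m$.
$$
\begin{array}{l|l|l|l}
 & \text{mass} & \text{home} & \text{next position}\\ \hline
\text{bloc }A & M & 0 & \kappa a+\lambda m\\
\text{probe} & \eta^2 & \delta_1 & \delta_1+\lambda m\\
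\text{bridge} & B\eta^3 & b & b+\lambda\,(m-D/(M+1))\\
\text{fringe agent }j & \eta^6 & 1+\delta_1 & 1+\delta_1+\eta z_j+\lambda_j(m-D)\\
\text{bloc }C & 1 & D & \kappa(D-c)+\lambda m
\end{array}
$$
Every row is an instance of~(\ref{rule}) for a suitable prejudice. The number of agents in the bridge is rounded to an integer, which changes its mass by a negligible $O(\eta^6)$. The fringe has $\eta^{-4}$ agents, hence total mass $\eta^2$. The numbers $z_j$ are equally spaced from $-2$ to $2$, and $\lambda_j=\lambda+\nu\eta z_j$ for a constant $\nu\ge0$. The offsets $a$ and $c$ may depend on $\eta$. We require that they be at least $(1+s)\eta$, for some constant $s>0$, and that they tend to limits smaller than $\lambda/\kappa$.

The probe, the bridge and the fringe are called {\em satellites}. Their positions are denoted by $\alpha$, $\beta$ and $\gamma_j$, and $\gamma$ is the mean of the $\gamma_j$. The positions of the blocs are written as
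$$x_A=\eta u,\qquad x_C=D+\eta v .$$
For an agent at $x$ with prejudice $p$ and susceptibility $\lambda$, let $\hat x=(x-\kappa p)/\lambda$. This is the mean that would keep it at rest. If $N$ is its set of neighbors and $W$ is their mass, then~(\ref{rule}) reads
\begin{equation}\label{pull}
x(t+1)-x(t)=\frac{\lambda}{W}\sum_{j\in N}\eta^6(x_j-\hat x).
\end{equation}
We call $\eta^6(x_j-\hat x)$ the {\em pull} of the neighbor $j$. For the blocs, we have
$$\hat x_A-x_A=\frac\kappa\lambda\,(x_A-a),\qquad \hat x_C-x_C=\frac\kappa\lambda\,(x_C-D+c).$$

The walls must compensate for the satellites, so we need to anticipate where the latter will be. As we shall see, $\alpha,\beta,\gamma$ stay very close to the following affine functions of $(u,v)$, in which $\varphi^\circ=\frac12+\frac\lambda4(u-v)$:
\begin{align*}
\alpha^\circ&=\delta_1+\lambda\eta u+\lambda\eta^2\bigl(\delta_1+(1+\delta_1)\varphi^\circ\bigr)/M,\\
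\beta^\circ&=b+\lambda\eta\,(Mu+v)/(M+1),\\
\gamma^\circ&=1+\delta_1+\lambda\eta v-\lambda\eta^2\bigl(\delta_2+(1+\delta_2)\varphi^\circ\bigr).
\end{align*}
The corresponding pulls on the two blocs are
\begin{align*}
S_A(u,v)&=\eta^2(\alpha^\circ-\hat x_A)+B\eta^3(\beta^\circ-\hat x_A),\\
S_C(u,v)&=\eta^2(\gamma^\circ-\hat x_C)+B\eta^3(\beta^\circ-\hat x_C).
\end{align*}
The coefficient of $v$ in $S_A$ and the coefficient of $u$ in $S_C$ are, respectively,
$$\lambda\eta^4\Bigl(\frac{B}{M+1}-\frac{\lambda(1+\delta_1)}{4M}\Bigr)\qquad\text{and}\qquad
\lambda\eta^4\Bigl(\frac{BM}{M+1}-\frac{\lambda(1+\delta_2)}{4}\Bigr).$$
Our choice of $B$ gives them opposite signs:
\begin{equation}\label{cross}
S_A(u,v)=S_A(u,0)-K\eta^4v/M,\qquad S_C(u,v)=S_C(0,v)+K\eta^4u .
\end{equation}

Let $f$ and $g$ be two polynomials independent of $\eta$, to be chosen later. We want the pulls of the walls to be
\begin{align*}
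\Gamma_A(x_A)&=M(\hat x_A-x_A)-S_A(u,0)+K\eta^4f(u)/M,\\
\Gamma_C(x_C)&=(\hat x_C-x_C)-S_C(0,v)+K\eta^4g(v).
\end{align*}
The next lemma, proved in the Appendix, shows that this can be arranged.

\begin{lemma}\label{wall}
Let $\eta$ be small enough, let $\hat x=(x-\kappa a)/\lambda$, and let $\Gamma$ be continuous and nondecreasing on $[-\eta,\eta]$, with $\Gamma(\eta)\le0$. There is a finite multiset $Y$ of points of $[-1-\eta,-1+\eta]$ such that, for all $x\in[-\eta,\eta]$,
$$\Bigl|\,\sum_{y\in Y,\ y\ge x-1}\eta^6(y-\hat x)-\Gamma(x)\Bigr|\le\eta^6 .$$
\end{lemma}

The lemma applies to $\Gamma_A$: its slope is $M\kappa/\lambda+O(\eta^2)$, and $\Gamma_A(\eta)\le -M\kappa s\eta/\lambda+O(\eta^2)<0$. The left wall has one agent for each {\em site} $y\in Y$. Every difference $y-\hat x_A$ equals $-(1-\kappa a/\lambda)+O(\eta)$, which is negative and bounded away from zero, so the wall has mass $O(1)$. The right wall has its sites within $\eta$ of $D+1$. It is obtained from $\Gamma_C$ in the same way, after the reflection $x\mapsto D-x$.

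For the rest of this section, we make two standing assumptions. Every wall agent stays within $\eta^6$ of its site. Any agents not yet mentioned stay at distance at least $1+\delta_0$ from $[0,D]$, for some constant $\delta_0>0$.

\subsection{The slow dynamics}

Call a configuration {\em tame} if $|u|,|v|\le1-\eta$ and every satellite is within $\sqrt\eta$ of its home.

\begin{lemma}\label{slow}
If the configuration is tame at time $t$, then the next step changes $u$ and $v$ by $O(\eta)$ and leaves every satellite within $O(\eta)$ of its home. If it is tame at times $t-2$, $t-1$ and $t$, then
\begin{equation}\label{ode}
\begin{cases}
\ u(t+1)-u(t)=\omega_A\eta^3\,\bigl(f(u(t))-v(t)+o(1)\bigr)\\
\ v(t+1)-v(t)=\omega_C\eta^3\,\bigl(g(v(t))+u(t)+o(1)\bigr),
\end{cases}
\end{equation}
where $\omega_A$ and $\omega_C$ are positive constants that do not depend on $f$ or $g$.
\end{lemma}

\proof
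By~(\ref{param}), the neighborhoods in a tame configuration are as follows.
\begin{itemize}
\item Bloc $A$ sees itself, the probe, the bridge, and part of the left wall.
\item Bloc $C$ sees itself, the fringe, the bridge, and part of the right wall.
\item The bridge sees both blocs and all the satellites.
\item The probe sees $A$, itself, the bridge, and some of the fringe agents. We say that those agents are {\em linked}.
\item A fringe agent sees $C$, the whole fringe, the bridge and, if it is linked, the probe.
\end{itemize}
The satellites have total mass $O(\eta^2)$. If time $t$ is tame, it follows that
\begin{equation}\label{first}
\begin{cases}
\ \alpha(t+1)=\delta_1+\lambda\eta u(t)+O(\eta^2)\\
\ \beta(t+1)=b+\lambda\eta\,(Mu(t)+v(t))/(M+1)+O(\eta^2)\\
\ \gamma_j(t+1)=1+\delta_1+\eta z_j+\lambda\eta v(t)+O(\eta^2).
\end{cases}
\end{equation}
In particular, the satellites end up within $O(\eta)$ of their homes.

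Bloc $A$ sees every wall agent whose site is at least $x_A-1+\eta^6$, and none whose site is below $x_A-1-2\eta^6$. All of their pulls are negative. So, up to $O(\eta^6)$, the pull of the wall lies between the sums of Lemma~\ref{wall} at $x_A-2\eta^6$ and at $x_A+\eta^6$. Since $\Gamma_A$ has bounded slope, this pull is $\Gamma_A(x_A)+O(\eta^6)$. The pull of $A$ on itself is $M(x_A-\hat x_A)$. If $S$ denotes the actual pull of the satellites, then the total pull on $A$ is
\begin{equation}\label{total}
S-S_A(u,0)+K\eta^4f(u)/M+O(\eta^6).
\end{equation}
This is $O(\eta^2)$ in any case, and it is $O(\eta^3)$ if the satellites are within $O(\eta)$ of their homes. By~(\ref{pull}), $u$ changes by $O(\eta)$ in the first case and by $O(\eta^2)$ in the second. The same argument applies to $v$.

Suppose now that the times $t-2$, $t-1$ and $t$ are tame, and let $u,v$ refer to time $t$. By what we just proved, their values at time $t-2$ differ from these by $O(\eta)$, and their values at time $t-1$ by $O(\eta^2)$. In view of~(\ref{first}), fringe agent $j$ is linked at time $t-1$ exactly when $z_j\le\lambda(u-v)+O(\eta)$. Since $|\lambda(u-v)|<2$, the fraction of linked agents at that time is $\varphi=\varphi^\circ+O(\eta)$.

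Let $\chi_j$ be $1$ if $j$ is linked at time $t-1$, and $0$ otherwise. At that time, all the groups are within $O(\eta)$ of their homes and the bridge has mass $O(\eta^3)$. The means seen by the probe and by fringe agent $j$ are therefore
\begin{gather*}
\eta u+\eta^2\bigl(\delta_1+(1+\delta_1)\varphi\bigr)/M+O(\eta^3),\\
D+\eta v-\eta^2\bigl(\delta_2+(1+\delta_2)\chi_j\bigr)+O(\eta^3).
\end{gather*}
We apply the rules in the table and average over $j$, using the facts that the $z_j$ have mean $0$, the $\lambda_j$ have mean $\lambda$, and the $\chi_j$ have mean $\varphi$. Together with~(\ref{first}), this gives
$$\alpha(t)=\alpha^\circ+O(\eta^3),\qquad\gamma(t)=\gamma^\circ+O(\eta^3),\qquad\beta(t)=\beta^\circ+O(\eta^2).$$
Hence the satellites pull on the blocs by $S_A(u,v)+O(\eta^5)$ and $S_C(u,v)+O(\eta^5)$. By~(\ref{cross}), (\ref{total}) and the analogue of the latter for $C$, the total pulls are
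$$K\eta^4(f(u)-v)/M+O(\eta^5)\qquad\text{and}\qquad K\eta^4(g(v)+u)+O(\eta^5).$$

It remains to divide by the masses of the two neighborhoods. The left wall pulls by $-M\kappa a/\lambda+O(\eta)$, at a rate of $-(1-\kappa a/\lambda)+O(\eta)$ per unit of mass. The neighborhood of $A$ thus has mass $M/(1-\kappa a/\lambda)+O(\eta)$. Likewise, that of $C$ has mass $1/(1-\kappa c/\lambda)+O(\eta)$. Both have finite positive limits, and~(\ref{ode}) follows from~(\ref{pull}).
\proofend

\noindent{\em Remark:}
A link between the probe and the fringe has length about $1$, but it pulls its two ends by $1+\delta_1$ and $1+\delta_2$ per unit of mass. The reason is that pulls are measured from $\hat x$ instead of $x$. In an inertial system, the two pulls would be equal and opposite, as the energy argument of~\cite{CW} requires. The constant $K$ measures the failure of this reciprocity.

\subsection{A trapping annulus}

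We now choose $f$ and $g$ so that~(\ref{ode}) behaves like a van der Pol oscillator.

\begin{lemma}\label{rotate}
For any $(u_0,v_0)\in(-1,1)^2$, there are polynomials $f,g$ such that the following holds for all small $\eta$. If the configuration is tame at some time and $(u,v)=(u_0,v_0)+O(\eta)$, then it remains tame forever. Moreover, $(u,v)$ stays in a fixed elliptical annulus and, after two steps, turns about its center in a fixed direction by an angle $\Theta(\eta^3)$ at each step.
\end{lemma}

\proof
For a small constant $\varepsilon>0$, let $u_*=u_0-\varepsilon\sqrt{\omega_A}$ and
$$U=\frac{u-u_*}{\varepsilon\sqrt{\omega_A}},\qquad V=\frac{v-v_0}{\varepsilon\sqrt{\omega_C}},\qquad R^2=U^2+V^2.$$
We take $\varepsilon$ small enough that the region $R\le3$ lies inside $(-1,1)^2$. Put $F(z)=(z-z^3)/10$, and set
$$f(u)=v_0+\varepsilon\sqrt{\omega_C}\,F(U),\qquad g(v)=-u_*+\varepsilon\sqrt{\omega_A}\,F(V).$$
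With $h=\eta^3\sqrt{\omega_A\omega_C}$, the increments~(\ref{ode}) become
$$\Delta U=h\,(F(U)-V+o(1)),\qquad \Delta V=h\,(F(V)+U+o(1)).$$
For $R\le2$, this yields
\begin{align*}
\Delta(R^2)&=\tfrac h5\,\bigl(R^2-U^4-V^4+o(1)\bigr),\\
U\Delta V-V\Delta U&=h\,\bigl(R^2+\tfrac1{10}UV(U^2-V^2)+o(1)\bigr).
\end{align*}
Since $R^4/2\le U^4+V^4\le R^4$, the radius $R$ increases when it is in $[1/2,3/4]$ and decreases when it is in $[7/4,2]$.

By the first part of Lemma~\ref{slow}, the first two steps preserve tameness and leave $(U,V)$ at $(1,0)+O(\eta)$. From then on, the increments are as above and have size $O(h)$. By induction, the point never leaves the annulus $1/2\le R\le2$ and the configuration stays tame. In that annulus, $|UV(U^2-V^2)|\le R^4/4\le R^2$. So $U\Delta V-V\Delta U$ is positive and of order $h$, which proves the claim about the angle.
\proofend

\section{Identical Agents and Truth Seekers}\label{sec:app}

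What remains is to meet the standing assumptions of Section~\ref{sec:osc}, and to reach a tame configuration, with the agents that each theorem allows.

\subsection{Identical agents}

For Theorem~\ref{main}, there are no closed-minded agents to build walls with, and every agent must start at its prejudice. We take $\nu=0$ and
\begin{gather*}
\delta_1=\frac\kappa4,\qquad \delta_2=\frac{\kappa^2}8,\qquad M=\Bigl\lceil\frac4{\delta_2}\Bigr\rceil,\qquad b=\frac\kappa2+\frac{\lambda D}{M+1},\\
\ell=1-\frac\lambda4,\qquad s=\kappa\ell,\qquad a=c=(1+s)\eta .
\end{gather*}
Since $D-1\le3\kappa/8$ and $M\ge32$, condition~(\ref{param}) holds. In the order of the table, the prejudices are
$$a,\qquad\tfrac14,\qquad\tfrac12,\qquad D-\tfrac\kappa8+\tfrac{\eta z_j}\kappa,\qquad D-c .$$

To hold the left wall in place, we add a {\em pin}: a group of mass $\eta^{-7}$ with prejudice $\pi=-1-\kappa/4$. The wall agent of site $y$ receives the prejudice $(y-\lambda\pi)/\kappa=-\ell+O(\eta)$, which is at distance $1/4+O(\eta)$ from $\pi$. The right wall is pinned in the same way at $D+1+\kappa/4$. All the agents have susceptibility $\lambda$.

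The agents outside the pins have total mass $O(1)$. Any agent that sees just one pin therefore finds a mean within $O(\eta^7)$ of that pin. The distance $e(t)$ from a pin to its prejudice thus satisfies $e(t+1)\le\lambda e(t)+O(\eta^7)$, so $e(t)=O(\eta^7)$ at all times. By induction, each wall agent always sees its own pin and not the other one, and it lies within $O(\eta^7)$ of its site for all $t\ge1$. The standing assumptions hold from time $1$ on, with $\delta_0=\kappa/8$.

We now follow the first two steps. Setting $x=-\eta$ in Lemma~\ref{wall} shows that the left wall has mass $M(\kappa/\lambda)(2+s)\eta+O(\eta^2)$. At time $0$, bloc $A$ sees itself, the whole left wall at distance $\ell+O(\eta)$, and satellites of mass $O(\eta^2)$. Hence
$$x_A(1)=a-\kappa\ell(2+s)\eta+O(\eta^2).$$
This means that $u(1)=u_0+O(\eta)$, where $u_0=1-s-s^2$. Note that $|u_0|<1$ because $0<s<1$. In the same way, $v(1)=-u_0+O(\eta)$. The number $u_0$ does not depend on $f$ or $g$, so we may choose these polynomials by applying Lemma~\ref{rotate} to $(u_0,-u_0)$.

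At time $0$, no satellite sees a pin, and the walls have mass $O(\eta)$. Up to $O(\eta)$, only the blocs affect the satellites. The bridge sees both blocs. The fringe sees $C$ but not $A$, since $D-\kappa/8>1$. Both are therefore within $O(\eta)$ of their homes at time $1$. The probe sees $A$ and possibly $C$. In either case, our choice of $M$ ensures that
$$\delta_1-O(\eta)\le\alpha(1)\le\delta_1+\frac{\lambda D}{M+1}+O(\eta)\le\delta_1+\frac{\delta_2}2 .$$
At time $1$, the probe is thus out of the range of $C$, and the neighborhoods are those listed in the proof of Lemma~\ref{slow}. Consequently, (\ref{first}) and~(\ref{total}) apply to this step. The configuration at time $2$ is tame, with $(u,v)=(u_0,-u_0)+O(\eta)$.

Fix a small $\eta$. By Lemma~\ref{rotate}, the blocs rotate forever, for every radius $r\in[1,1+\eta^6]$. By Theorem~\ref{periodic}, one of these radii makes the orbit regular. Dividing all the positions by it gives a regular orbit of radius $1$ with $x(0)=p$, which we may view as lying on a line in $\R^d$. It is attracted to a periodic orbit that turns by $\Theta(\eta^3)$ per step, and whose period is therefore $\Omega(\eta^{-3})$. By Lemma~\ref{margin}, any sufficiently small perturbation of $p$ in $(\R^d)^n$ yields a regular orbit that stays uniformly as close as we please to the original one. Its limit is then a cycle of period $\Omega(\eta^{-3})$ as well. This proves Theorem~\ref{main}.
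\proofend

\subsection{Proof of the corollary}

If every susceptibility is $0$ or $1$, then from time $1$ on we have an {\em HK} system with closed-minded agents, and such a system converges in any dimension~\cite[Theorem~1.2]{CW}. The converse in~(i) is Theorem~\ref{main}.

For~(ii), observe that the prejudices constructed above span an interval of length less than $4$. Cut $[0,n/\rho]$ into $\Theta(n)$ blocks of length $7$, discarding the remainder. Call a block {\em bad} if the prejudices in it are all at distance greater than $1$ from its endpoints and form, in some order, a translate of a point of $\mathcal U$. Since $\mathcal U$ is open, the probability that a given block is bad is bounded below by a positive constant for large $n$.

Groups of agents separated by a gap greater than $1$ remain in the convex hulls of their own prejudices and never interact. One bad block is therefore enough to prevent convergence. The number of bad blocks has expectation $\Omega(n)$, and it changes by at most $2$ when one prejudice is moved. By McDiarmid's bounded-differences inequality, it is zero with probability $e^{-\Omega(n)}$.
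\proofend

\subsection{A single truth}

To prove Theorem~\ref{truth}, we pick $\lambda\in I$ and make the walls out of closed-minded agents placed at their sites. There are no pins. Put $M=1$ and $D=1/\lambda$, so that $D<2$. For a truth $T$ slightly larger than $D/2$, set
\begin{gather*}
\delta_1=\kappa T,\qquad\delta_2=\kappa(D-T),\qquad b=\kappa T+\tfrac12,\\
a=T,\qquad c=D-T,\qquad\nu=1/(D-T).
\end{gather*}
Then $D=1+\delta_1+\delta_2$ and $\delta_1>\delta_2>0$. At $T=D/2$, we would have $b=D/2\in(D-1,1)$ and $a=c=1/(2\lambda)<\lambda/\kappa$, where the last inequality is equivalent to $\lambda>1/2$. These strict inequalities persist for $T$ close to $D/2$, so all the requirements of Section~\ref{sec:osc} are met.

The rules for the blocs, the probe and the bridge now all read $\kappa T+\lambda m$. Since $T+\lambda_j(D-T)=1+\delta_1+\eta z_j$, the rule for fringe agent $j$ reads $(1-\lambda_j)T+\lambda_jm$. Every mobile agent is thus a truth seeker, and its susceptibility lies in $I$ when $\eta$ is small.

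We start all the mobile agents at their homes and apply Lemma~\ref{rotate} with $(u_0,v_0)=(0,0)$. As before, we select a radius in $[1,1+\eta^6]$ that makes the orbit regular, rescale, and conclude by Lemma~\ref{margin}.
\proofend

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{wall}.}
We place the sites greedily while sweeping $x$ from $\eta$ down to $-\eta$. Let $Q(x)$ be the sum of $\eta^6(y-\hat x)$ over the sites $y$ placed so far, minus $\Gamma(x)$. Initially, $Q(\eta)=-\Gamma(\eta)\ge0$. Whenever $Q(x)\ge0$, we add sites at $x-1$, one at a time, until $Q(x)<0$.

Each new site lowers $Q(x)$ by $\eta^6(1+\hat x-x)$. This amount lies in $(0,\eta^6]$, because $\hat x-x=\kappa(x-a)/\lambda\in(-1,0]$ for small $\eta$. Right after a round of additions, therefore, $-\eta^6\le Q(x)<0$. Between rounds, $Q$ is continuous, and it cannot decrease as $x$ decreases, since $\hat x$ and $\Gamma(x)$ are nondecreasing functions of $x$. The next round takes place when $Q$ returns to $0$. It follows that $|Q(x)|\le\eta^6$ at every $x$, once any round at $x$ has been completed.

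The differences $y-\hat x$ are negative and bounded away from zero, while $\Gamma$ is bounded. The number of sites is thus bounded, and the sweep terminates. Finally, the sites present when the sweep leaves $x$ are exactly those of the final multiset $Y$ that satisfy $y\ge x-1$.
\proofend

\end{document}
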